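\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}
\newcommand{\wmin}{\omega_{*}}
\newcommand{\wmax}{\omega^{*}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Strong convergence and exact decay rate of the Lyapunov feedback for an ensemble of half-spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of half-spins, whose Larmor frequencies fill a bounded interval, is studied in closed loop with the impulse-train feedback of Beauchard, Pereira da Silva and Rouchon. This feedback is known to stabilize the south pole locally, for the weak $H^1$ topology. We keep it unchanged, with arbitrary gains and period. We prove that every solution converging weakly to the south pole converges strongly in $H^1$, and we compute the largest sublevel set of the Lyapunov function contained in the basin of attraction. For initial profiles in the basin, we determine the speed of convergence. On the scale of power laws in the degree, and with the same constant, the $H^1$ error at time $t$ behaves like the error of best approximation of the initial profile by polynomials of degree $\log t/(2\log\log t)$. This law involves neither the gains nor the period. The proofs use a second Lyapunov function and a linearization that holds uniformly in time.
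\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

\subsection{Weak stabilization of spin ensembles}

A continuum of Bloch equations driven by a single radio frequency field is a basic example of a bilinear system with continuous spectrum. Its controllability was studied with Lie algebraic tools in \cite{LK} and with functional analytic tools in \cite{BCR}.

In \cite{BPR}, Beauchard, Pereira da Silva and Rouchon combined a periodic train of $\pi$-impulses with a feedback derived from the $H^1$ distance to the south pole $-e_3$. Their Theorem~1 states that the solutions starting in some small $H^1$ ball around $-e_3$ converge to $-e_3$ weakly in $H^1$, hence uniformly. It gives neither the radius of the ball nor a rate. Their conclusion asks, among other things, whether the convergence is strong and how fast it is, and it predicts a large domain of attraction.

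In \cite{BPR2} the design is extended to target profiles contained in the open northern or southern hemisphere, again with local and weak convergence. In \cite{MPR} the impulses are replaced by smooth bounded controls, for approximate steering to the south pole. Finite and countable ensembles are treated in \cite{CG} with a different feedback. We know of no earlier result on strong convergence or on rates for the feedback of \cite{BPR}.

Weak convergence is the usual outcome of the LaSalle principle when the trajectories are not known to be precompact \cite{BS,BN}. It does not imply strong convergence in general, even for gradient flows of convex functions \cite{Baillon}. In the present case the equation has no smoothing effect, and the linearized damping is a compact operator with factorially small eigenvalues. Thus there is no spectral gap to absorb the nonlinear terms.

\subsection{The closed-loop model}

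Let $I=(\wmin,\wmax)$ be a bounded interval, of length $L$. The magnetization $\tilde M=(\tilde x,\tilde y,\tilde z)\in\SSS^2$ solves
\[
\partial_t\tilde M(t,\omega)=(\tilde u(t)e_1+\tilde v(t)e_2+\omega e_3)\times\tilde M(t,\omega),\qquad \omega\in I .
\]
Fix $T>0$. Let $\varsigma(t)=(-1)^{\lfloor t/T\rfloor}$ and $\sigma(t)=\int_0^t\varsigma$, which is the distance from $t$ to $2T\mathbb Z$. Following \cite{BPR}, we take $\tilde u=u+\pi\sum_{k\ge1}\delta_{kT}$ and $\tilde v=\varsigma v$, and we set
\[
Z=(\tilde x+i\varsigma\tilde y)e^{-i\omega\sigma},\qquad z=\varsigma\tilde z,\qquad \Omega=v-iu .
\]
As in \cite{BPR}, all the statements concern the profile $M=(Z,z)\in\SSS^2\subset\CC\times\RR$, which coincides with $\tilde M$ just after each time $2kT$. It solves
\begin{equation}\label{sys}
\dot Z=\Omega e^{-i\omega\sigma}z,\qquad \dot z=-\Re\big[\Omega e^{-i\omega\sigma}\bar Z\big].
\end{equation}
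Dots and primes denote derivatives in $t$ and in $\omega$. Given two gains $K_p,G>0$, the feedback of \cite{BPR} is
\begin{equation}\label{fb}
\Omega=K_p\int_I\big\{i\sigma(Zz'-zZ')+GZ\big\}e^{i\omega\sigma}\,d\omega .
\end{equation}
For every $M^0\in H^1(I,\SSS^2)$, the $2T$-periodic system \eqref{sys}--\eqref{fb} has a unique solution on $[0,\infty)$ with $M(0)=M^0$, continuous and piecewise $C^1$ with values in $H^1(I,\SSS^2)$ \cite[Proposition~1]{BPR}. It satisfies \cite[Section~2.2]{BPR}
\begin{equation}\label{lyap}
\frac{d}{dt}\LL(M)=-\frac{|\Omega|^2}{K_p},\qquad\text{where}\quad \LL(M)=\int_I\Big\{\frac12|M'|^2+G(1+z)\Big\}d\omega .
\end{equation}

\subsection{Outline}

We address the following problem, for arbitrary $T,K_p,G>0$.

\medskip\noindent
\textbf{Convergence Problem.} Let $\AAA$ be the set of $M^0\in H^1(I,\SSS^2)$ for which the solution of \eqref{sys}--\eqref{fb} satisfies $\|M(t)+e_3\|_{H^1}\to0$. Decide whether $\AAA$ is a neighborhood of $-e_3$, find the largest $c$ such that $\{\LL<c\}\subset\AAA$, and find the speed of convergence for $M^0\in\AAA$.
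\medskip

Section~\ref{sec:structure} writes the closed loop as a perturbation of a linear dissipative system. Section~\ref{sec:main} contains the two main results. Theorem~\ref{th:strong} shows that weak convergence to $-e_3$ implies strong convergence, and gives the optimal level $c$. Theorem~\ref{th:rate} gives the decay law in $\AAA$. Section~\ref{sec:conclusion} lists what remains open. Two linear lemmas are proved in Appendix~\ref{app:lin}, and the equilibria are studied in Appendix~\ref{app:eq}.

%======================================================================
\section{Structure of the closed loop}\label{sec:structure}
%======================================================================

Let $\HH=H^1(I,\CC)$, with the product $\langle f,g\rangle=\int_I(f'\bar g'+Gf\bar g)$ and the associated norm $\|\cdot\|$. The same norm is used for vector and matrix valued functions, so that $\LL(M)=\frac12\|M+e_3\|^2$. Some operators below are only $\RR$-linear. For them, $\HH$ is regarded as a real Hilbert space with the product $(f,g)=\Re\langle f,g\rangle$. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_\HS$.

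We fix an arbitrary $\rho>0$ and consider only profiles with $\LL(M)\le\rho$. Unless stated otherwise, the constants $C$ and the symbols $O(\cdot)$ depend only on $I,T,K_p,G$ and $\rho$.

\subsection{A linearizing variable}

Given a profile $M$, put
\[
J=Zz'-zZ',\qquad \ell=\Im(\bar ZZ'),\qquad \theta=\|M+e_3\|_{L^\infty},
\]
and define $W=W(M)\in\HH$ by
\[
\langle W,f\rangle=\int_I\big(J\bar f'+GZ\bar f\big)d\omega,\qquad\forall f\in\HH .
\]
For $p\in\HH$, let $X_p$ be the field of skew-symmetric matrices given by $X_pM=(pz,-\Re[p\bar Z])$. Let $b(t)\in\HH$ be the function $\omega\mapsto e^{-i\omega\sigma(t)}$. The closed loop then reads
\begin{equation}\label{cl}
\dot M=X_{\Omega b}M,\qquad \Omega=K_p\langle W,b\rangle .
\end{equation}

\begin{lm}\label{lm:W}
There are $\RR$-linear operators $Q(M)$ on $\HH$, Lipschitz with respect to $M\in H^1$ in operator norm, such that every solution satisfies
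\begin{equation}\label{Weq}
\dot W=-(1-Q(M))(\Omega b).
\end{equation}
Moreover,
\begin{gather}
\|Q(M)p\|\le C\big(\theta^2\|p\|+\theta\|p\|_{L^\infty}\big),\label{Qest}\\
\|M+e_3-(W,0)\|\le C\theta\|M+e_3\|,\qquad \big|\theta-\|W\|_{L^\infty}\big|\le C\theta^2.\label{West}
\end{gather}
\end{lm}

\noindent\textbf{Proof:} If $\dot M=X_pM$, then $\dot Z=-p+(1+z)p$ and, since $z^2=1-|Z|^2$,
\[
\dot J=-z^2p'-Z\Re[p'\bar Z]+Z'\Re[p\bar Z]-Z\Re[p\bar Z']=-p'+iZ\Im[\bar Zp']+i\ell p .
\]
This is \eqref{Weq}, with
\[
\langle Q(M)p,f\rangle=\int_I\Big\{i\big(Z\Im[\bar Zp']+\ell p\big)\bar f'+G(1+z)p\bar f\Big\}d\omega .
\]
The Lipschitz property follows from $H^1\subset L^\infty$. The identity $1+z=\frac12|M+e_3|^2$ gives $0\le1+z\le\theta^2/2$ and $|z'|\le\theta|M'|$. With $|Z|\le\theta$, we get \eqref{Qest}. We also get $\|1+z\|\le\theta\|M+e_3\|$ and
\[
\|W-Z\|\le\|Zz'-(1+z)Z'\|_{L^2}\le2\theta^2\|M+e_3\|,
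\]
which yield \eqref{West}.\fin

\subsection{The linear system and polynomial approximation}

Define $B:L^2((0,2T),\CC)\to\HH$ by $B\phi=\int_0^{2T}\phi(s)b(s)\,ds$. It is compact, and $(B^*f)(s)=\langle f,b(s)\rangle$. Given a continuous family $Q=(Q(s))_{0\le s\le2T}$ of $\RR$-linear operators on $\HH$, set
\[
(\mathcal V_Q\phi)(s)=\int_0^s\big\langle(1-Q(\tau))(\phi(\tau)b(\tau)),b(s)\big\rangle\,d\tau,\qquad \KK_Q=(K_p^{-1}+\mathcal V_Q)^{-1}.
\]
Since $\mathcal V_Q$ is a Volterra operator with a bounded $2\times2$ real kernel, $\KK_Q$ exists, and the norms of $\KK_Q$ and $\KK_Q^{-1}$ are bounded in terms of $\sup_s\|Q(s)\|$. For bounded families, the resolvent identity gives
\begin{equation}\label{Klip}
\|\KK_{Q}-\KK_{\tilde Q}\|_\HS\le C\sup_s\|Q(s)-\tilde Q(s)\|.
\end{equation}
By integration in time, on $[0,2T]$,
\begin{equation}\label{volterra}
\dot w=-(1-Q)(\phi b)\ \text{ and }\ \phi=K_p\langle w,b\rangle\qquad\Longrightarrow\qquad\phi=\KK_QB^*w(0).
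\end{equation}
Let $S:w(0)\mapsto w(2T)$ be the period map of this system when $Q=0$, and let
\[
\Lambda=1-S=B\KK_0B^*.
\]

For $d\ge1$, let $\Pi_d$ be the orthogonal projector of $\HH$ onto the polynomials of degree at most $d$. It acts componentwise on vector valued functions. We use two approximation errors,
\begin{equation}\label{Ed}
\EE_d(f)=\min_{\deg P\le d}\|f'-P'\|_{L^2(I)},\qquad \epsilon_d(f)=\|f-\Pi_df\|.
\end{equation}
Jackson's inequality in $L^2$ \cite{CQ}, applied to $f'$, states that for every $\gamma>0$
\begin{equation}\label{jackson}
\EE_d(f)\le C_\gamma d^{-\gamma}\|f\|_{H^{1+\gamma}}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:lin}. The first is the classical Aubin--Nitsche duality argument. The factorial scale in the second is the familiar one for band-limiting operators, see \cite{Widom}.

\begin{lm}\label{lm:poly}
For every $f\in\HH$ and $d\ge1$,
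\[
\|f-\Pi_df\|_{L^\infty}\le Cd^{-1/2}\epsilon_d(f),\qquad \EE_d(f)\le\epsilon_d(f)\le(1+C/d)\,\EE_d(f).
\]
\end{lm}

\begin{lm}\label{lm:lin}
The operator $\Lambda$ is compact, self-adjoint and injective, and $0\le\Lambda\le1$. For every $f\in\HH$ and $d\ge1$,
\begin{gather}
C^{-1}\|\Lambda^{1/2}f\|\le\|B^*f\|_{L^2}\le C\|\Lambda^{1/2}f\|,\label{equiv}\\
\|\Pi_df\|\le C^d\Big(d!\,\|\Lambda^{1/2}f\|+\frac{\|f\|}{d!}\Big),\qquad
\|\Lambda^{1/2}(1-\Pi_d)\|\le\frac{C^d}{d!}.\label{obs}
\end{gather}
\end{lm}

In particular, by the spectral theorem, $S^nf\to0$ for every $f\in\HH$.

\subsection{The period map}

Given a solution, we write $M_k=M(2kT)$, and $W_k,Q_k,\theta_k$ for the quantities attached to $M_k$. We also set
\[
E_k=\|M_k+e_3\|,\qquad V_k=\Lambda^{1/2}W_k,\qquad\Omega_k=\Omega(2kT+\cdot),\qquad g_k=\|\Omega_k\|_{L^2(0,2T)}.
\]
The sequence $(E_k)$ is nonincreasing, and $\|W_k\|\le CE_k$. By \eqref{lyap} and \eqref{cl},
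\begin{equation}\label{P1}
\sum_{k\ge m}g_k^2\le\frac{K_p}2E_m^2,\qquad \sup_{0\le s\le2T}\|M(2kT+s)-M_k\|\le Cg_k .
\end{equation}
An integration by parts gives $|\langle W,b\rangle|\le C\|W\|_{L^\infty}$. Thus \eqref{Weq}, \eqref{West}, \eqref{volterra} and \eqref{equiv} give
\begin{equation}\label{P2}
C^{-1}\|V_k\|\le g_k\le C\|V_k\|,\qquad g_k\le C\theta_k .
\end{equation}

By \eqref{equiv}, we have $B^*=A\Lambda^{1/2}$ for a bounded operator $A$. Regarding $Q_k$ as a constant family, define
\begin{equation}\label{pk}
F_k=A^*(\KK_{Q_k}-\KK_0)A,\qquad p_k=B\KK_{Q_k}B^*W_k=\Lambda^{1/2}(1+F_k)V_k .
\end{equation}
From \eqref{Klip} and Lemma~\ref{lm:W},
\begin{equation}\label{Fest}
\|F_k\|_\HS\le C\theta_k,\qquad\|F_{k+1}-F_k\|_\HS\le C\|M_{k+1}-M_k\| .
\end{equation}
During the $k$-th period, $Q(M(t))=Q_k+O(g_k)$. Therefore \eqref{Klip} and \eqref{volterra} give $\Omega_k=\KK_{Q_k}B^*W_k+O(g_k^2)$. Integrating \eqref{Weq} and \eqref{cl}, we obtain
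\begin{equation}\label{P3}
B\Omega_k=p_k+O(g_k^2),\qquad W_{k+1}=W_k-p_k+Q_kp_k+O(g_k^2),
\end{equation}
and $M_{k+1}=M_k+X_{p_k}M_k+O(g_k^2)$. Hence
\begin{equation}\label{P4}
\|M_{k+1}-M_k\|+\|W_{k+1}-W_k\|\le Ca_k,\qquad\text{where}\quad a_k:=\|p_k\|+g_k^2\le Cg_k .
\end{equation}

%======================================================================
\section{Main results}\label{sec:main}
%======================================================================

\subsection{Strong stabilization up to the optimal level}

Let $\mathbf K(\chi)$ and $\mathbf E(\chi)$ be the complete elliptic integrals of the first and second kind, with modulus $\chi$. When $GL^2>\pi^2$, let $\chi\in(0,1)$ solve $2\mathbf K(\chi)=L\sqrt G$. Define
\begin{equation}\label{cstar}
c_*=\begin{cases}2GL&\text{if }GL^2\le\pi^2,\\[2pt]
4\sqrt G\,\big[2\mathbf E(\chi)-(1-\chi^2)\mathbf K(\chi)\big]&\text{if }GL^2>\pi^2.\end{cases}
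\end{equation}

\begin{theom}\label{th:strong}
Let $T,K_p,G>0$, and let $M$ be the solution of \eqref{sys}--\eqref{fb} starting from $M^0\in H^1(I,\SSS^2)$. Then $M(t)\to-e_3$ strongly in $H^1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\LL(M^0)\le\rho$ and $\|M^0+e_3\|_{L^\infty}\le\delta$, where $\rho>0$ is arbitrary and $\delta>0$ depends only on $\rho,I,T,K_p,G$.
\item[(ii)] $M(t_j)\rightharpoonup-e_3$ weakly in $H^1$ along some sequence $t_j\to\infty$.
\item[(iii)] $\LL(M^0)<c_*$.
\end{enumerate}
The level $c_*$ is optimal: the closed loop has an equilibrium at which $\LL=c_*$.
\end{theom}

\begin{rmq}
The simulation in \cite[Section~2.3]{BPR} has $L=1$ and $G=\pi^2/5$, and starts from a quarter of the equator. There $\LL(M^0)=\pi^2/8+\pi^2/5<2\pi^2/5=c_*$. So Theorem~\ref{th:strong} proves the convergence suggested by that simulation.
\end{rmq}

By \eqref{P2} and the injectivity of $\Lambda$, the LaSalle invariant set is $\{W(M)=0\}$, and it consists of equilibria. The following proposition, proved in Appendix~\ref{app:eq}, locates its lowest nontrivial level.

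\begin{prp}\label{prp:eq}
We have $\min\{\LL(M):M\in H^1(I,\SSS^2),\ W(M)=0,\ M\not\equiv-e_3\}=c_*$.
\end{prp}

The main work is case (i). We first show that the net displacement $p_k$ over a period is, on average, much smaller than the control $g_k$. The model is the estimate $\int_0^\infty t\|\dot w\|^2dt<\infty$ for convex gradient flows \cite{Brezis}. A natural second Lyapunov function would be $\|V_k\|^2$, but its increment contains $\Lambda^{1/2}V_k$ instead of $p_k$. We correct it by a triangular factorization, in the spirit of \cite{GK}.

\begin{lm}\label{lm:sym}
Let $F$ be an $\RR$-linear operator on $\HH$ with $\|F\|_\HS\le1/4$. There exist a symmetric operator $\Gamma$ and an operator $\tilde Y$ such that
\[
\Lambda^{1/2}\Gamma=(1+\tilde Y)\Lambda^{1/2}(1+F),\qquad\|\Gamma-1\|+\|\tilde Y\|\le C\|F\|_\HS .
\]
The map $F\mapsto\Gamma$ is Lipschitz from the Hilbert--Schmidt norm to the operator norm.
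\end{lm}

\noindent\textbf{Proof:} We use matrices in a real orthonormal eigenbasis of $\Lambda$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\mathcal T$ keep the entries $(i,j)$ with $i>j$ and erase the others. The map
\[
Y\mapsto\mathcal T\big[(F+YF)^\top-(F+YF)\big]
\]
is a $\frac12$-contraction for $\|\cdot\|_\HS$. Its fixed point $Y$ satisfies $\|Y\|_\HS\le4\|F\|_\HS$ and is a Lipschitz function of $F$. The bracket is skew-symmetric, so it equals $Y-Y^\top$. This means that $\Gamma=(1+Y)(1+F)$ is symmetric. Put $\tilde Y_{ij}=(\lambda_i/\lambda_j)^{1/2}Y_{ij}$. Since $Y_{ij}=0$ for $i\le j$, we have $\|\tilde Y\|_\HS\le\|Y\|_\HS$. Finally, $\Lambda^{1/2}Y=\tilde Y\Lambda^{1/2}$.\fin

\begin{prp}\label{prp:trap}
There exists $\delta>0$ such that, if $\LL(M^0)\le\rho$ and $\theta_0\le\delta$, then for every $k\ge0$
\begin{equation}\label{smooth}
\theta_k\le2\|W_k\|_{L^\infty},\qquad (k+1)g_k^2\le C\Delta^2,\qquad\sum_{j\ge0}(j+1)\|p_j\|^2\le C\Delta^2,
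\end{equation}
where $\Delta^2=\sum_{j\ge0}g_j^2\le CE_0^2$.
\end{prp}

\noindent\textbf{Proof:} Let $\varepsilon>0$ be small, in terms of $I,T,K_p,G,\rho$ only. If $\theta_k\le\varepsilon$, then $\theta_k\le2\|W_k\|_{L^\infty}$ by \eqref{West}, and Lemma~\ref{lm:sym} applies to $F_k$. It provides $\Gamma_k$ and $\tilde Y_k$, and we set
\[
h_k=(\Gamma_kV_k,V_k).
\]
By \eqref{P2}, $h_k$ is comparable to $g_k^2$.

\step{First step:} $h_k$ is almost decreasing. Assume $\theta_k,\theta_{k+1}\le\varepsilon$, and put $D=W_{k+1}-W_k$. By \eqref{P3}, $\|D+p_k\|\le C\varepsilon\|p_k\|+Cg_k^2$. Since $\Gamma_k$ is symmetric, $\Lambda^{1/2}\Gamma_kV_k=(1+\tilde Y_k)p_k$ and $\Lambda\le1$, we get
\begin{align*}
(\Gamma_kV_{k+1},V_{k+1})-h_k&=2\big((1+\tilde Y_k)p_k,D\big)+(\Gamma_k\Lambda^{1/2}D,\Lambda^{1/2}D)\\
&\le-(1-C\varepsilon)\|p_k\|^2+Cg_k^2\|p_k\|+Cg_k^4 .
\end{align*}
By \eqref{Fest} and \eqref{P4}, $\|\Gamma_{k+1}-\Gamma_k\|\le Ca_k$ and $\|V_{k+1}\|\le Cg_k$. So replacing $\Gamma_k$ by $\Gamma_{k+1}$ in the first term on the left costs at most $Cg_k^2\|p_k\|+Cg_k^4$. For $\varepsilon$ small enough, Young's inequality gives
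\begin{equation}\label{second}
h_{k+1}+\tfrac12\|p_k\|^2\le(1+Cg_k^2)\,h_k .
\end{equation}
From now on $\varepsilon$ is fixed.

\step{Second step:} $\theta_k\le\varepsilon$ for every $k$. Take $\delta\le\varepsilon$ and assume $\theta_0,\dots,\theta_k\le\varepsilon$. Since $\sum g_j^2\le K_p\rho$, \eqref{second} and \eqref{P2} give $g_k\le Cg_0\le C\delta$. By \eqref{P1} and Lemmas~\ref{lm:poly} and~\ref{lm:lin}, for every $d\ge1$,
\[
\theta_{k+1}\le2\|W_k\|_{L^\infty}+C\delta\le C^d\Big(d!\,\delta+\frac1{d!}\Big)+\frac C{\sqrt d}+C\delta .
\]
This is at most $\varepsilon$ if we choose first $d$ large and then $\delta$ small, independently of $k$.

\step{Third step:} summation. Now \eqref{second} holds for every $k$. Hence $g_k\le Cg_j$ for $j\le k$, and summing the squares over $j\le k$ gives the second estimate. Summing \eqref{second} over $k\ge j$ gives $\sum_{k\ge j}\|p_k\|^2\le Cg_j^2$. A further sum over $j$ gives the third estimate.\fin

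These bounds do not make $\sum\|p_k\|$ finite, but they miss only by a logarithm. The next proof recovers that logarithm from the fact that $W_k$ is almost orthogonal to the polynomials of low degree.

\begin{prp}\label{prp:lin}
Under the assumptions of Proposition~\ref{prp:trap}, we have $\theta_k\to0$ and
\[
\sup_{n\ge0}\|W_n-S^nW_0\|\le CE_0\kappa,\qquad\text{where}\quad\kappa=\Delta+\sup_{k\ge0}\theta_k .
\]
\end{prp}

\noindent\textbf{Proof:} Let $d_k=\lceil(\log(k+2))^{3/4}\rceil$ and $w_k=\Pi_{d_k}W_k$.

\step{First step:} logarithmic gains. We have $\|V_k\|\le CE_0(k+1)^{-1/2}$ and $d_k\log d_k=o(\log k)$. Thus \eqref{obs}, and then Lemma~\ref{lm:poly} with \eqref{smooth}, give
\begin{equation}\label{wk}
\|w_k\|\le CE_0e^{-d_k},\qquad\theta_k\le CE_0d_k^{-1/2}.
\end{equation}
Since $E_0\le C$, it follows from \eqref{Qest} and Lemma~\ref{lm:poly} that
\begin{equation}\label{gain}
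\|Q_k\|^2+\|Q_k(1-\Pi_{d_k})\|\le CE_0/d_k .
\end{equation}
The series $\sum(k+1)^{-1}d_k^{-2}$ converges. So \eqref{smooth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{sumak}
\sum_{k\ge0}a_k/d_k\le C\Delta .
\end{equation}

\step{Second step:} $Q_kp_k$ is telescopic, up to a summable error. By \eqref{P3},
\[
Q_kp_k=Q_k(W_k-W_{k+1})+Q_k^2p_k+O(g_k^2).
\]
Put $\xi_k=Q_kw_k$, so that $\|\xi_k\|\le CE_0\kappa e^{-d_k}$. We have the identity
\begin{align*}
Q_k(W_k-W_{k+1})={}&\xi_k-\xi_{k+1}+Q_k(1-\Pi_{d_k})(W_k-W_{k+1})+(Q_{k+1}-Q_k)w_{k+1}\\
&+Q_k(\Pi_{d_{k+1}}-\Pi_{d_k})W_{k+1}.
\end{align*}
By \eqref{P4}, \eqref{wk} and \eqref{gain}, the third and fourth terms on the right are $O(E_0a_k/d_k)$, and so is $Q_k^2p_k$. The last term vanishes unless $d_{k+1}>d_k$, and its norm is at most $C\kappa\|w_{k+1}\|$. The sum of these norms is at most $CE_0\kappa\sum_de^{-d}$. Using \eqref{pk}, \eqref{P3} and \eqref{sumak}, we arrive at
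\[
W_{k+1}+\xi_{k+1}=S(W_k+\xi_k)+\Lambda\xi_k-\Lambda^{1/2}F_kV_k+r_k,\qquad\sum_{k\ge0}\|r_k\|\le CE_0\kappa .
\]

\step{Third step:} variation of constants. Since $\|S\|\le1$, the terms $r_k$, $\xi_0$ and $\xi_n$ contribute $O(E_0\kappa)$ to $W_n-S^nW_0$. Since $\|S^j\Lambda\|\le1/(j+1)$, splitting the sum at $n/2$ gives
\[
\Big\|\sum_{k<n}S^{n-1-k}\Lambda\xi_k\Big\|\le CE_0\kappa\sum_{k<n}\frac{e^{-d_k}}{n-k}\le CE_0\kappa\big(1+e^{-d_{\lfloor n/2\rfloor}}\log n\big)\le CE_0\kappa .
\]
Finally, $\sum_{j\ge0}\Lambda S^{2j}\le1$. By duality and \eqref{Fest},
\[
\Big\|\sum_{k<n}S^{n-1-k}\Lambda^{1/2}F_kV_k\Big\|\le\Big(\sum_{k<n}\|F_kV_k\|^2\Big)^{1/2}\le C\kappa\Delta\le CE_0\kappa .
\]
This concludes the proof.\fin

\noindent\textbf{Proof of Theorem~\ref{th:strong}:} In case (i), take $\delta$ as in Proposition~\ref{prp:trap}. Since $\theta_k\to0$ and the system is $2T$-periodic, Proposition~\ref{prp:lin} also applies from time $2mT$, for every large $m$. Together with \eqref{West}, it gives, for $n\ge m$,
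\begin{equation}\label{key}
\big|E_n-\|S^{n-m}W_m\|\big|\le CE_m\kappa_m,\qquad\kappa_m:=\Big(\sum_{k\ge m}g_k^2\Big)^{1/2}+\sup_{k\ge m}\theta_k\le CE_m .
\end{equation}
Letting $n\to\infty$, we get $\lim E_n\le CE_0\kappa_m$. Since $\kappa_m\to0$, the nonincreasing function $\|M(t)+e_3\|$ tends to $0$.

In case (ii), $M(t_j)\to-e_3$ uniformly. By \eqref{P1}, $\liminf\theta_k=0$, so case (i) applies from some time $2kT$.

In case (iii), a subsequence of $(M_k)$ converges to some $M_\infty$, weakly in $H^1$ and uniformly. Along it, $J$ converges weakly in $L^2$, so $W_k\rightharpoonup W(M_\infty)$. Since $\|\Lambda^{1/2}W_k\|\le Cg_k\to0$, we have $W(M_\infty)=0$. Moreover $\LL(M_\infty)\le\LL(M^0)<c_*$. By Proposition~\ref{prp:eq}, $M_\infty=-e_3$, and case (ii) applies. The optimality of $c_*$ is part of Proposition~\ref{prp:eq}.\fin

\subsection{Exact decay rate}

Recall the approximation error $\EE_d$ from \eqref{Ed}, and put, for large $t$,
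\[
\nu(t)=\frac{\log t}{2\log\log t}.
\]
In this subsection the constants may depend on the solution.

\begin{theom}\label{th:rate}
Let $T,K_p,G>0$ and $M^0\in\AAA$. For every $\gamma>0$, the solution of \eqref{sys}--\eqref{fb} satisfies
\begin{equation}\label{law}
\limsup_{t\to\infty}\ \nu(t)^\gamma\,\|M(t)+e_3\|_{H^1}=\limsup_{d\to\infty}\ d^\gamma\,\EE_d(M^0)\qquad\text{in }[0,\infty].
\end{equation}
When this value is finite, the corresponding lower limits are also equal. Moreover, for large $t$,
\begin{equation}\label{unif}
\|M(t)+e_3\|_{L^\infty}\le C\nu(t)^{-1/2}\|M(t)+e_3\|_{H^1}+Ct^{-1/5}.
\end{equation}
\end{theom}

Let us spell out some consequences, for $M^0\in\AAA$.
\begin{itemize}
\item The uniform convergence obtained in \cite{BPR} always holds at the rate $o(\nu(t)^{-1/2})$.
\item If $M^0\in H^{1+\gamma}$, then by \eqref{jackson} the error is $O(\nu(t)^{-\gamma})$ in $H^1$ and $O(\nu(t)^{-\gamma-1/2})$ in $L^\infty$.
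\item The $H^1$ error decays faster than every power of $1/\log t$ if and only if $M^0\in C^\infty(\bar I)$. Indeed, by the Jackson and Markov inequalities, the smooth functions are those for which $\EE_d$ decays faster than every power of $1/d$.
\item Suppose that $M^0$ is $C^2$ on each closed half of $\bar I$, and that its derivative jumps by a vector $\mathbf j\ne0$ at the midpoint. The Legendre expansion of a step function gives $\EE_d(M^0)^2\sim L|\mathbf j|^2/(2\pi d)$. Hence, whatever the gains and the period,
\[
\|M(t)+e_3\|_{H^1}^2\sim\frac{L|\mathbf j|^2}{\pi}\,\frac{\log\log t}{\log t}.
\]
\end{itemize}

The proof applies \eqref{key} from an intermediate time $2mT$. We first check that the motion before that time hardly affects the approximation errors of high degree.

\begin{lm}\label{lm:rot}
Let $M^0\in\AAA$. For every $m\ge3$ and $d,D\ge1$,
\[
\epsilon_{d+D}(M_m)\le\Big(1+C\sqrt{\frac{\log m}{d}}\Big)\epsilon_d(M^0)+C\exp\Big(C\sqrt{\log m}-\frac D{2\log m}\Big).
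\]
The same inequality holds with $M^0$ and $M_m$ exchanged.
\end{lm}

\noindent\textbf{Proof:} Proposition~\ref{prp:trap} applies from some time on. By the Cauchy--Schwarz inequality,
\[
\sum_{k<m}a_k\le C\sqrt{\log m}.
\]
Let $U_k(\omega)\in SO(3)$ be the propagator of $\dot R=X_{\Omega b}R$ over the $k$-th period, and let $R_m=U_{m-1}\cdots U_0$. Then $M_m=R_mM^0$. The entries of $X_{\Omega b}$ are linear combinations of $\cos\omega\sigma$ and $\sin\omega\sigma$, so $U_k$ extends to an entire function of $\omega$. Its Picard series gives $U_k=1+X_{B\Omega_k}+O(g_k^2)$, uniformly on compact subsets of $\CC$, hence in $C^1(\bar I)$. By \eqref{P3}, $\|U_k-1\|\le Ca_k$. The factors being orthogonal on $I$, we deduce
\begin{equation}\label{Rprime}
\|R_m'\|_{L^2}\le\sum_{k<m}\|U_k'\|_{L^2}\le C\sqrt{\log m}.
\end{equation}

Let $\Sigma_r$ be the image of the circle $|\zeta|=e^r$ under $\zeta\mapsto\frac{\wmin+\wmax}2+\frac L4(\zeta+\zeta^{-1})$. In operator norm, $|U_k-1|\le Ca_k$ on $\Sigma_0=\bar I$ and $|U_k-1|\le C$ on $\Sigma_1$. For $r=1/\log m$, the three circles theorem gives
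\[
|U_k-1|\le Ca_k^{1-r}\le Cm^r(a_k+1/m)=Ce\,(a_k+1/m)\quad\text{on }\Sigma_r .
\]
Hence $|R_m|\le\exp(C\sqrt{\log m})$ on $\Sigma_r$. By Cauchy's estimate, the $j$-th Chebyshev coefficient of $R_m$ is at most $2\exp(C\sqrt{\log m}-jr)$. The $j$-th Chebyshev polynomial has $C^1$ norm $O(j^2)$. So the truncation $P$ of this series at degree $D$ satisfies
\begin{equation}\label{cheb}
\|R_m-P\|\le C\exp\big(C\sqrt{\log m}-Dr/2\big).
\end{equation}

Put $f=M^0-\Pi_dM^0$. The polynomial $P\,\Pi_dM^0$ has degree at most $d+D$, and $R_m$ is orthogonal on $I$. Therefore
\[
\epsilon_{d+D}(M_m)\le\|R_mf\|+C\|R_m-P\|\le\|f\|+\|R_m'\|_{L^2}\|f\|_{L^\infty}+C\|R_m-P\|.
\]
We conclude with \eqref{Rprime}, \eqref{cheb} and Lemma~\ref{lm:poly}. The exchanged inequality follows in the same way from $M^0=R_m^\top M_m$.\fin

\noindent\textbf{Proof of Theorem~\ref{th:rate}:} Fix $\gamma>0$ and $\eta\in(0,1)$, on which the constants may depend. For large $n$, put
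\[
m=m(n)=\big\lceil\exp\big((\log n)^{3/5}\big)\big\rceil,\qquad d_\pm=\lfloor(1\pm\eta/3)\nu(n)\rfloor,\qquad D=\lfloor\eta\nu(n)/3\rfloor .
\]
Then $m\le n/2$ and $\nu(n)\le\nu(m)^{7/4}$.

\step{First step:} the linear flow is a sharp cut-off at degree $\nu(n)$. Stirling's formula gives $d_\pm!=n^{(1\pm\eta/3)/2+o(1)}$, while $C^{d_\pm}=n^{o(1)}$. The spectral theorem gives $\|\Lambda^{1/2}S^j\|\le j^{-1/2}$ and $\|(1-S^j)f\|\le j^{1/2}\|\Lambda^{1/2}f\|$. By \eqref{obs}, there is $c>0$ such that
\[
\|\Pi_{d_-}S^{n-m}\|+\|(1-S^{n-m})(1-\Pi_{d_+})\|\le Cn^{-c}.
\]
The adjoints obey the same bound. Thus, for every $f\in\HH$,
\begin{equation}\label{cut}
\epsilon_{d_+}(f)-Cn^{-c}\|f\|\le\|S^{n-m}f\|\le\epsilon_{d_-}(f)+Cn^{-c}\|f\|.
\end{equation}

\step{Second step:} comparison with the initial profile. By \eqref{key}, $E_n=\|S^{n-m}W_m\|+O(E_m^2)$. By \eqref{West}, $\epsilon_d(W_m)=\epsilon_d(M_m)+O(E_m^2)$, uniformly in $d$. In Lemma~\ref{lm:rot} we have $\log m=o(\nu(n))$ and
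\[
\sqrt{\log m}\sim(\log n)^{3/10},\qquad D/\log m=(\log n)^{2/5+o(1)}.
\]
So its exponential term decays faster than every power of $1/\nu(n)$. Combining that lemma with \eqref{cut} and Lemma~\ref{lm:poly}, we get
\begin{equation}\label{two}
(1-o(1))\,\EE_{\lfloor(1+\eta)\nu(n)\rfloor}(M^0)-s_n\le E_n\le(1+o(1))\,\EE_{\lfloor(1-\eta)\nu(n)\rfloor}(M^0)+s_n,
\end{equation}
where $s_n=CE_m^2+C\nu(n)^{-2\gamma}$.

\step{Third step:} if $\EE_d(M^0)=O(d^{-\gamma})$, then $E_n=O(\nu(n)^{-\gamma})$. Under this assumption, \eqref{two} gives
\begin{equation}\label{rec}
E_n\le C\nu(n)^{-\gamma}+CE_m^2 .
\end{equation}
Choose $n_0$ such that $E_n<1<\nu(n)$ for $n\ge n_0$. Since $E_m\to0$, there is $n_1$ such that, for $n>n_1$,
\[
n_0\le m<n,\qquad\nu(n)\le\nu(m)^{7/4},\qquad E_n\le\tfrac12\nu(n)^{-\gamma/2}+\tfrac12E_m^{7/4}.
\]
Choose $\beta\in(0,\gamma/2]$ such that $E_n\le\nu(n)^{-\beta}$ for $n_0\le n\le n_1$. By induction, this bound holds for every $n\ge n_0$. Each use of \eqref{rec} now improves an exponent $\beta$ to $\min(\gamma,8\beta/7)$, so we reach $\gamma$ in finitely many steps.

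\step{Fourth step:} the limits. Assume that $\nu(n)^\gamma E_n$ or $d^\gamma\EE_d(M^0)$ is bounded. In both cases $E_n=O(\nu(n)^{-\gamma})$, so $s_n=O(\nu(n)^{-8\gamma/7})$. Each of the two indices in \eqref{two} takes all large integer values. Multiply \eqref{two} by $\nu(n)^\gamma$, let $n\to\infty$, and then let $\eta\to0$. We find that $\nu(n)^\gamma E_n$ and $d^\gamma\EE_d(M^0)$ have the same upper limit and the same lower limit. If neither is bounded, both upper limits are infinite.

\step{Fifth step:} continuous time and change of norm. Let $d=\lfloor\nu(n)/2\rfloor$, so that $d!=n^{1/4+o(1)}$. By \eqref{smooth}, $g_n=O(n^{-1/2})$, and \eqref{obs} gives $\|\Pi_dW_n\|\le n^{-1/4+o(1)}$. Hence
\[
\theta_n\le2\|W_n\|_{L^\infty}\le C\nu(n)^{-1/2}E_n+Cn^{-1/5}.
\]
For $n=\lfloor t/2T\rfloor$, we have $\nu(t)\sim\nu(n)$, and $\|M(t)-M_n\|=O(n^{-1/2})$ by \eqref{P1}. This proves \eqref{unif}. It also shows that the $L^2$ part of the norm is negligible:
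\[
\|M(t)+e_3\|_{H^1}=(1+o(1))E_n+O(n^{-1/5}).
\]
The theorem now follows from the fourth step.\fin

%======================================================================
\section{Conclusion}\label{sec:conclusion}
%======================================================================

The feedback \eqref{fb} stabilizes the south pole for the strong $H^1$ topology. Its basin contains $\{\LL<c_*\}$ and no larger sublevel set. Inside the basin, the decay law \eqref{law} depends only on the initial profile. In particular, when that profile is not smooth, no choice of the gains or of the period gives a rate $t^{-a}$ in $H^1$ with $a>0$.

Several questions are left open. We do not know whether all the equilibria other than $-e_3$ are unstable, or whether $\AAA$ is dense in $H^1(I,\SSS^2)$. For smooth profiles, Theorem~\ref{th:rate} gives decay faster than every power of $1/\log t$, but no equivalent. Finally, our proof uses that $Q(M)$ vanishes to second order at $-e_3$, and we have not extended it to the variable targets of \cite{BPR2}.

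\appendix

%======================================================================
\section{Proof of Lemmas~\ref{lm:poly} and~\ref{lm:lin}}\label{app:lin}
%======================================================================

\noindent\textbf{Proof of Lemma~\ref{lm:poly}:} Clearly $\EE_d\le\epsilon_d$. Let $P$ realize $\EE_d(f)$, with $f-P$ of mean zero. Poincar\'e's inequality gives $\|f-P\|_{L^2}\le C\EE_d(f)$, so $\epsilon_d\le C\EE_d$. Let $h=f-\Pi_df$, and let $\varphi$ solve $-\varphi''+G\varphi=h$ with Neumann conditions. Then $\|\varphi\|_{H^2}\le C\|h\|_{L^2}$ and, by \eqref{jackson},
\[
\|h\|_{L^2}^2=\langle h,\varphi\rangle=\langle h,\varphi-\Pi_d\varphi\rangle\le Cd^{-1}\|h\|\,\|h\|_{L^2}.
\]
Thus $\|h\|_{L^2}\le C\|h\|/d$. The first estimate follows from $\|h\|_{L^\infty}^2\le C\|h\|_{L^2}\|h\|$. The second follows from $\|h\|^2=\langle h,f-P\rangle\le(\|h'\|_{L^2}+C\|h\|_{L^2})\EE_d(f)$.\fin

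\noindent\textbf{Proof of Lemma~\ref{lm:lin}:} The generator $w\mapsto-K_p\langle w,b(t)\rangle b(t)$ is self-adjoint and nonpositive, and $b(T+s)=b(T-s)$. So the propagator $\Phi$ from $0$ to $T$ is a contraction, and the propagator from $T$ to $2T$ is $\Phi^*$. Hence $S=\Phi^*\Phi$, and $\Lambda$ is self-adjoint with $0\le\Lambda\le1$. It is compact because $B$ is. The energy identity and \eqref{volterra} give
\[
\langle(1-S^2)f,f\rangle=\frac2{K_p}\|\KK_0B^*f\|_{L^2}^2 .
\]
Since $\Lambda\le1-S^2\le2\Lambda$, we get \eqref{equiv}.

Next, $\|B^*f\|_{L^2}^2=2\|\hat f\|_{L^2(0,T)}^2$, where
\[
\hat f(\tau)=\langle f,e^{-i\omega\tau}\rangle=\sum_{j\ge0}\frac{(i\tau)^j}{j!}\langle f,\omega^j\rangle .
\]
If $B^*f=0$, then $f$ is orthogonal to all polynomials, so $f=0$. Thus $\Lambda$ is injective. For $N\ge1$, the sum of the terms with $j>N$ is bounded on $[0,T]$ by $C^N\|f\|/N!$. Taking $N=d$ and $\Pi_df=0$, we obtain the second estimate of \eqref{obs}.

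The monomial coefficients of a polynomial of degree at most $N$ are bounded by $C^N$ times its $L^2$ norm on a fixed interval, as one sees from its Legendre expansion. We apply this on $(0,T)$ to the Taylor polynomial of $\hat f$ of degree $2d$, and get
\[
\max_{j\le d}|\langle f,\omega^j\rangle|\le C^d\,d!\,\Big(\|\hat f\|_{L^2(0,T)}+\frac{\|f\|}{(2d)!}\Big).
\]
Applying it on $I$ gives $\|\Pi_df\|\le C^d\max_{j\le d}|\langle f,\omega^j\rangle|$. Since $(2d)!\ge(d!)^2$, the first estimate of \eqref{obs} follows.\fin

%======================================================================
\section{Proof of Proposition~\ref{prp:eq}}\label{app:eq}
%======================================================================

The condition $W(M)=0$ means that $J\in H^1$ and
\begin{equation}\label{eqJ}
J'=GZ\ \text{ on }I,\qquad J(\wmin)=J(\wmax)=0.
\end{equation}
This system, and a family of its solutions, appear in the appendix of \cite{BPR}. We need a lower bound for all its $H^1$ solutions, which may have corners on the equator. We obtain it by comparison with a planar pendulum. For $a>0$, let
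\[
\mu(a)=\min\Big\{\int_0^a\Big(\frac12\psi'^2+G(1+\cos\psi)\Big)d\omega:\ \psi\in H^1((0,a),\RR),\ \psi(0)=0\Big\}.
\]
Dilating a competitor shows that $\mu(a)/a$ is nonincreasing.

\step{First step:} $2\mu(L/2)=c_*$, and this value is attained by an equilibrium. If $GL^2\le\pi^2$, the inequalities $1+\cos\psi\ge2-\psi^2/2$ and $\int_0^{L/2}\psi'^2\ge(\pi/L)^2\int_0^{L/2}\psi^2$ show that $\psi=0$ is a minimizer. Thus $2\mu(L/2)=2GL$.

If $GL^2>\pi^2$, a small multiple of $\sin(\pi\omega/L)$ does better than $0$. Replacing a minimizer $\psi$ by $\arccos(\cos\psi)$, we may assume $0\le\psi\le\pi$. It solves $\psi''=-G\sin\psi$ with $\psi(0)=\psi'(L/2)=0$. It is concave and nonzero, so it is a quarter of a pendulum oscillation. In terms of Jacobi functions, $\sin(\psi/2)=\chi\,\mathrm{sn}(\sqrt G\omega,\chi)$ with $2\mathbf K(\chi)=L\sqrt G$. The integrand equals $2G(2\,\mathrm{dn}^2-1+\chi^2)$, and integration gives \eqref{cstar}.

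In both cases, place the origin at the midpoint of $I$ and extend $\psi$ as an odd function. The profile $M=(\sin\psi,0,\cos\psi)$ has $J=-\psi'$. It solves \eqref{eqJ}, and $\LL(M)=c_*$.

\medskip
Now let $M\not\equiv-e_3$ solve \eqref{eqJ}. It suffices to find $\psi\in H^1(I,\RR)$ with
\begin{equation}\label{compare}
\tfrac12\psi'^2+G\cos\psi\le\tfrac12|M'|^2+Gz\quad\text{a.e.},
\end{equation}
and a partition of $I$ into intervals of lengths $l_j\le L/2$, each having a zero of $\psi$ as an endpoint. Indeed, in that case
\[
\LL(M)\ge\sum_j\mu(l_j)\ge\frac{\mu(L/2)}{L/2}\sum_jl_j=c_* .
\]

\step{Second step:} $M$ consists of finitely many arcs of a spherical pendulum. The constraint $|M|=1$ gives
\[
\Re[\bar ZJ]=z',\qquad\Re[\bar Z'J]=-z|M'|^2,\qquad(1-z^2)|M'|^2=z'^2+\ell^2 .
\]
Hence $z'\in H^1$, $z'$ vanishes at both ends of $I$, and
\begin{equation}\label{zeq}
z''=G(1-z^2)-z|M'|^2 .
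\end{equation}
Integrating over $I$ shows that $z\le0$ would force $M\equiv-e_3$. So $z$ is positive somewhere. If $z(\omega_0)=z'(\omega_0)=0$, then \eqref{zeq} gives $z'(\omega)=(G+o(1))(\omega-\omega_0)$. Such a zero is therefore a strict local minimum. Thus all the zeros of $z$ in $\bar I$ are isolated, and there are finitely many.

We call \emph{arcs} the components of $\{z\ne0\}$ in $\bar I$. On an arc, $Z'=(Zz'-J)/z$, so $(Z,z,J)$ solves a smooth differential system and $M$ is smooth. From \eqref{eqJ} and \eqref{zeq},
\[
M''=Ge_3-(Gz+|M'|^2)M .
\]
Therefore $\ell$ and $|M'|^2-2Gz$ are constant on each arc. We may write
\begin{equation}\label{first}
|M'|^2=q+\ell^2,\qquad z'^2=q(1-z^2)-\ell^2z^2,\qquad\text{with}\quad q=\alpha+2Gz
\end{equation}
and $\alpha$ constant on the arc. At a zero of $z$, we have $\alpha=z'^2$. Since $z$ is $C^1$, the constant $\alpha$ is the same on all arcs, although $\ell$ may jump. If $z\ne0$ at an end of $I$, then $M'=0$ there. So $q=0$ at that end, and $\ell=0$ on the arc containing it.

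\step{Third step:} the case where $z$ has no zero. Then $z>0$. Since $Z''=-(Gz+|M'|^2)Z$ and $Z'(\wmin)=0$, the function $Z$ stays on a real line through $0$. Up to a rotation about $e_3$, we have $M=(\sin\psi,0,\cos\psi)$ with $|\psi|<\pi/2$, $\psi''=-G\sin\psi$, and $\psi'=0$ at both ends. Then \eqref{compare} is an equality. If $\psi\equiv0$, we cut $I$ into two halves. Otherwise $I$ is made of an even number of quarter periods, which form the required partition.

\step{Fourth step:} the partition when $z$ has a zero. Then $\alpha\ge0$. By \eqref{zeq} and \eqref{first}, on each arc $z$ solves an equation $z''=f(z)$, with a polynomial $f$ determined by $G$, $\alpha$ and $\ell^2$. So $z$ is symmetric about each critical point inside the arc. In particular, an arc between two consecutive zeros contains exactly one critical point, its midpoint.
\begin{itemize}
\item If $\alpha=0$, every zero is a local minimum and all arcs are positive. Both ends of $I$ are zeros of $z$, since $q>0$ on the arcs. We cut $I$ at the zeros and at the midpoints of the arcs.
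\item If $\alpha>0$, the zeros are simple and interior, the signs of the arcs alternate, and $z=-\alpha/(2G)<0$ at both ends of $I$. The two end arcs have the same length, because $z$ solves the same Cauchy problem on them, up to a reflection. We cut $I$ at the midpoints of all the other arcs.
\end{itemize}
Each piece has the midpoint of a positive arc as an endpoint. It consists of half of that arc and, if $\alpha>0$, of half of a negative arc or of one end arc. Each constituent has its own counterpart of equal length outside the piece, namely the other half or the other end arc. So each piece has length at most $L/2$.

\step{Fifth step:} the comparison function. On a positive arc $q>0$, and we put
\[
\lambda=(1+\ell^2/q)^{1/2},\qquad\zeta=\lambda z .
\]
Elsewhere we put $\zeta=z$. The function $\zeta$ is continuous, because $\zeta^2\le z^2+\ell^2z/(2G)$ on positive arcs. On such an arc, \eqref{first} reads $z'^2=q(1-\zeta^2)$. So $\zeta\le1$, with equality exactly at the midpoint. Let $\psi=\arccos\zeta$, which vanishes at these midpoints.

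On negative arcs, $\psi$ is the geodesic distance from $M$ to $e_3$. Hence $|\psi'|\le|M'|$, and \eqref{compare} holds. On a positive arc, put $s=2G(\zeta-z)/q$. Since $2Gz\le q$, we have $0\le s\le\lambda-1$. Regarding $\zeta$ as a function of $z$, we find
\[
\frac{d\zeta}{dz}=\lambda-s\,\frac{\lambda+1}{2\lambda}\in\Big[1,\lambda-\frac s2\Big],\qquad\text{so that}\qquad\Big(\frac{d\zeta}{dz}\Big)^2\le\lambda^2-\lambda s+\frac{s^2}4\le\lambda^2-s .
\]
Away from the midpoint, $\psi'^2=q\,(d\zeta/dz)^2$. Since $q\lambda^2=|M'|^2$, we get
\[
\tfrac12\psi'^2+G\zeta\le\tfrac12q(\lambda^2-s)+Gz+\tfrac12qs=\tfrac12|M'|^2+Gz .
\]
This is \eqref{compare}. It also shows that $\psi'$ is square integrable, so the continuous function $\psi$ belongs to $H^1(I,\RR)$.\fin

\end{document}
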